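# Worst-Case Interactive Learning for Diverse Top-k Set on Bounded-Precision Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In problem IDT, a system shows a user pairs of database tuples in order to find the best $k$ tuples under the user's unknown linear utility function, subject to bounds on how many come from each of $g$ groups. The existing guarantee is $O(cd\log n)$ questions for $n$ tuples with $d$ scoring attributes. It is an average over random users, and $c$ measures how unevenly the rankings divide the utility space. We give a guarantee for every user, assuming that the groups are disjoint, the answers are correct, and the scoring attributes are integers in $[0,N]$.

We start with $k=1$ and then treat arbitrary $k$. Our deterministic algorithm *RWIA* returns an exact answer after $O((g+d)d^2B\log(dB))$ questions, where $B=\log_2(dN)$, whatever $n$ and $k$ are. For fixed $d$ this is $O(g\log N\log\log N)$. The earlier worst-case bound for merely splitting the dataset around one given tuple is $O(\log N\log n)$. For $d\ge3$ and $N\ge(6g)^6$, we prove that some instances need $\Omega((g+d)d\log N)$ questions. In the original average-case model, we also make the dependence on $c$ additive, with $O(d\log n)+c\,d^{O(d)}$ expected questions.

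## 1 INTRODUCTION

A database system often has to build a shortlist for a user who cannot write down her criterion. Suppose that Alice wants $k$ cars to consider, with every brand represented. She cannot say how many dollars one horsepower is worth, but she can say which of two cars she prefers. Problem *Interactive Learning for Diverse Top-k Set (IDT)*, introduced in [1], asks for her best shortlist using few such questions. The main result of [1] is its Theorem 5.3, which states that algorithm *HDIA* needs $O(cd\log n)$ rounds in expectation.

This guarantee has two limitations. First, it averages over a uniformly random user, so it promises nothing to Alice in particular. Second, its proof requires every ranking of the tuples to occupy at most a $c/\Pi$ fraction of the utility space, where $\Pi=\sum_{i<d}\binom{n(n-1)/2}{i}$. A dataset need not satisfy this for any small $c$.

Some assumption is unavoidable, since arbitrary data can force $\Omega(n)$ rounds already for $d=3$ (see Theorem 3.1). We assume bounded precision: the scoring attributes are integers in $[0,N]$. The user's weights remain arbitrary non-negative reals. Table 1 compares the resulting bounds.

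**Table 1: Rounds for fixed $d$ (correct answers; disjoint groups in our results)**

| Result | Task | Assumption | Rounds |
|---|---|---|---|
| [1] | IDT | random user, volumes $\le c/\Pi$ | $O(c\log n)$ expected |
| Theorem 5.6 | IDT | same as [1] | $O(\log n+c)$ expected |
| [11] | split around a given tuple | integer data | $O(\log N\log n)$ |
| Theorem 5.4 | IDT, any $k$ | integer data | $O(g\log N\log\log N)$ |
| Theorem 3.1 | IDT, any $k\ge g$ | integer data, $d\ge3$, $N\ge(6g)^6$ | $\Omega(g\log N)$ |

The main difficulty is to remove the dependence on $k$. When $k=1$, a tuple that loses once can be discarded. For general $k$, the boundary between chosen and rejected tuples is unknown, and our estimate of it keeps moving. We work on a window around the estimated boundary and set the other tuples aside without proof. If this turns out to be wrong, the set of possible utility vectors must have lost enough volume to pay for the wasted rounds.

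**Contributions.**

- For integer data, we give a deterministic algorithm *RWIA* that solves IDT for every user in $O((g+d)d^2B\log(dB))$ rounds, where $B=\log_2(dN)$. It shows only real tuples. This is our main result.
- For $d\ge3$ and $N\ge(6g)^6$, we prove a lower bound of $\Omega((g+d)d\log N)$ in the worst case over $k$. For fixed $d$, *RWIA* is therefore within a factor $O(\log\log N)$ of optimal in this range.
- Under the hypotheses of [1], with no bound on precision, we obtain $10d\log_2 n+c(d^2+2)^{d-1}$ expected rounds. This improves the bound of [1] for fixed $d$.

Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 treats $k=1$, Section 5 treats the general case, and Section 6 concludes.

## 2 RELATED WORK

**Interaction-based Learning.** Interactive regret minimization looks for one nearly best tuple, using artificial tuples [14] or real ones [19, 20]. The algorithms of [18] return one of the top-$k$ tuples. Jamieson and Nowak [10] study the average cost of learning a whole ranking. The analysis of *HDIA* uses their Lemma 3, which Bodini [4] has since shown to be false. We do not use that lemma. Nearly optimal worst-case bounds are known when arbitrary linear questions are allowed [9], but such questions need not compare two real tuples.

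**Bounded Precision.** The closest work is the following. Kane, Lovett, Moran and Zhang [12] showed that a short sorted list of integer points determines many other comparisons. Kane, Lovett and Moran [11, Corollary 1.9] give a deterministic algorithm that, in our terms, finds all tuples better than a given tuple in $O(dB\log n)$ rounds. Cohen-Addad et al. [6] find the best tuple with $O(dB\log(dB)\log n)$ comparisons. They also give an ellipsoid algorithm that guesses the weights, checks a sorted chain certifying the guessed optimum, and makes a cut when the check fails.

These bounds multiply the length of a full certificate by a number of iterations. For fixed $d$ they are at least of order $\log^2N$ once $n\ge N^{\Omega(1)}$. Our bound is nearly linear in $\log N$, although its dependence on $d$ is worse when $n$ is small.

We borrow inference from sorted chains, and the counting behind it, from [11, 12]. The guess-and-check loop is from [6]. Section 4 modifies it to check only $O(d)$ comparisons at a time and to keep the progress made. The window recursion of Section 5 and its accounting by volume are, to our knowledge, new. Its schedule resembles the logarithmic method [3] and rewinding in interactive coding [15].

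**Diversity.** Selection with lower and upper bounds on groups is studied in [17]. When the ranking is known and the groups are disjoint, a greedy rule is optimal. Lemma 3.2 restates this fact.

## 3 PROBLEM DEFINITION

Section 3.1 states the problem and the lower bounds. Section 3.2 collects the geometric facts that we need.

### 3.1 Problem IDT

**Data.** The dataset $\mathcal D$ has $n$ tuples. We identify a tuple with its vector of scoring attributes, and different tuples may have the same vector. Except in Section 5.2, the vectors lie in $\{0,\dots,N\}^d$ with $d,N\ge2$. We write
$$B=\log_2(dN),\qquad H=(dN)^d.$$

**Utility Function.** The utility space is $\mathcal U=\{v\in\mathbb R^d: v\ge0,\ \sum_i v[i]=1\}$. The user has an unknown $u\in\mathcal U$, and the utility of $p$ is $u\cdot p$.

**Diversity Model.** The groups $\mathcal G_1,\dots,\mathcal G_g$ partition $\mathcal D$, and they have bounds $l_j\le b_j\le|\mathcal G_j|$ with $\sum l_j\le k\le\sum b_j$. A *diverse top-$k$ set* maximizes total utility among the $k$-sets $\mathcal S$ with $l_j\le|\mathcal S\cap\mathcal G_j|\le b_j$ for all $j$. We exclude overlapping groups, for which even the full ranking need not determine the answer.

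**Problem Definition.** In each round, the user sees two tuples of $\mathcal D$ and correctly reports which is better, or that they tie.

**Problem 1 (IDT [1]).** *Find a diverse top-$k$ set in as few rounds as possible.*

The following lower bounds are proved in Appendix A.

**Theorem 3.1.** *Let $d\ge3$ and $N\ge(6g)^6$. Consider randomized algorithms that are correct with probability at least $2/3$ for every user.*

*(a) For every $k\ge g$, there is an instance on which each such algorithm needs $\Omega(gd\log N)$ expected rounds for some user.*

*(b) For some $k$, there is an instance on which each needs $\Omega(d^2\log N)$ expected rounds for some user.*

For $k=g$, the instance in (a) has $n=\Theta(gd\log N)$. Hence no worst-case bound sublinear in $n$ holds without a restriction on the data.

### 3.2 Problem Characteristics

Our algorithms record a tie between different vectors as a win for the lexicographically larger one. These are the answers of the normalization of $u+(\delta,\delta^2,\dots,\delta^d)$ for small $\delta>0$, whose ranking refines that of $u$. We may therefore assume that $u$ is positive and ties no two different vectors. A comparison of equal vectors is skipped and treated as having the outcome that the algorithm expects.

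A *top-$h$ subset* of $A$ consists of $h$ tuples, each at least as good as every remaining tuple of $A$.

**Lemma 3.2.** *Let $E_j$ be a top-$b_j$ subset of $\mathcal G_j$, and let $F_j$ be a top-$l_j$ subset of $E_j$. Let $Y$ be a top-$(k-\sum l_j)$ subset of $\bigcup_j(E_j\setminus F_j)$. Then $Y\cup\bigcup_jF_j$ is a diverse top-$k$ set.*

*Proof.* Sort each group by utility, with $F_j$ first and $E_j\setminus F_j$ next. Some optimal set takes a prefix of each group. It therefore equals $Y'\cup\bigcup_jF_j$ for a subset $Y'$ of $\bigcup_j(E_j\setminus F_j)$ with $|Y'|=|Y|$. Every such choice is feasible, and $Y$ is a best one. □

The *utility range* $\mathcal R$ is the set of $v\in\mathcal U$ with $v\cdot p\ge v\cdot q$ whenever the user has preferred $p$ to $q$. Let $\bar u$ be its centroid, and let $\mu$ be its volume divided by that of $\mathcal U$. The next lemma is the usual bound on integer weights (cf. [13]).

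**Lemma 3.3.** *At all times, $\mu\ge H^{-d}$. Moreover, $\mathcal R$ always contains a vector $u^*$ that ranks the tuples as $u$ does and satisfies $|u^*\cdot(p-q)|\ge1/H$ for all different vectors $p,q\in\mathcal D$.*

*Proof.* Consider the cone of non-negative vectors that weakly agree with all of the user's preferences. It is pointed and has $u$ in its interior, so it has $d$ linearly independent extreme rays. By Cramer's rule, they have integer generators $r_1,\dots,r_d$ with $\|r_i\|_1\le d!\,N^{d-1}\le H/d$.

The vectors $r_i/\|r_i\|_1$ span a simplex inside $\mathcal R$ of relative volume $|\det(r_1,\dots,r_d)|/\prod\|r_i\|_1\ge H^{-d}$. Let $u^*$ be the normalization of $\sum r_i$. If $p$ is preferred to $q$, the integers $r_i\cdot(p-q)$ are non-negative and not all zero. Hence $u^*\cdot(p-q)\ge1/H$. □

We use two classical facts about a convex body of dimension $d-1$. Every closed half-space containing its centroid holds at least a $1/e$ fraction of its volume [8]. If an affine function has a range of length $w$ on the body, then its value at the centroid exceeds its minimum by at least $w/d$ [5].

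**Lemma 3.4.** *Fix $\mathcal R,\bar u,\mu$ at some moment, and let $\mathcal R'$ be a later utility range with relative volume $\mu'$. Let $\ell(v)=v\cdot(p-q)$.*

*(a) If $\ell(\bar u)\ge0$ and the user has since preferred $q$ to $p$, then $\mu'\le(1-1/e)\mu$.*

*(b) If $\max_{\mathcal R}|\ell|>(d^2+1)|\ell(\bar u)|$ and the user has since compared $p$ and $q$, then $\mu'\le(1-e^{-2})\mu$.*

*(c) If $|\ell(\bar u)|\ge\rho>\eta$ and $|\ell|\le\eta$ on $\mathcal R'$, then $\mu'\le\frac{2(d-1)\eta}{\rho-\eta}\,\mu$.*

*Proof.* In each case $\ell$ is non-constant on $\mathcal R$. Let $w$ be the length of its range there.

(a) The answer removes the part $\{\ell\ge0\}$, up to a null set, and this part contains $\bar u$.

(b) Assume that $a=\ell(\bar u)\ge0$. The part $\{\ell\ge0\}$ has volume at least $\mu/e$. Since $w>d^2a$, we have $a-\min\ell\ge da$. Shrink $\mathcal R\cap\{\ell\le a\}$ by the factor $1-1/d$ towards a minimizer of $\ell$. The image lies in $\mathcal R\cap\{\ell\le0\}$ and has volume at least $(1-1/d)^{d-1}\mu/e\ge\mu/e^2$. So either answer removes at least $\mu/e^2$.

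(c) We have $w\ge\rho-\eta$. The body $\mathcal R$ contains the cones from any level section of $\ell$ to a minimizer and to a maximizer of $\ell$. Hence the density of $\ell(v)$, for uniform $v\in\mathcal R$, is at most $(d-1)/w$. Integrate over $[-\eta,\eta]$. □

A *cut* is a sequence of consecutive rounds that multiplies $\mu$ by at most $1-e^{-2}$. Since $1-e^{-2}<2^{-1/5}$, Lemma 3.3 gives the following.

**Corollary 3.5.** *An interaction contains at most $5d^2B$ disjoint cuts.*

## 4 SPECIAL CASE OF IDT

We first look for one best, or nearly best, tuple of a set $X\subseteq\mathcal D$. Algorithm *Best* alternates two phases. The exploration phase sorts the candidates by $\bar u$ and picks a short chain. The interaction phase checks this chain with the user.

**Exploration.** The *index* of linearly independent vectors $x_1,\dots,x_r\in\mathbb Z^d$ is the number of integer points in $\{\sum\alpha_ix_i:0\le\alpha_i<1\}$. It depends only on the lattice they generate, and it equals the greatest common divisor of their $r\times r$ minors. The empty list has index 1. Stanley's formula [16] says that, for any integer vectors $x_1,\dots,x_m$, the number of integer points in $\sum_i[0,1]x_i$ is the sum of the indices of all linearly independent sublists.

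For a finite non-empty $S\subset\mathbb Z^d$, let $W(S)$ be the largest index of $q_1-q_0,\dots,q_r-q_0$ over affinely independent $q_0,\dots,q_r\in S$. This quantity is monotone in $S$. If $S$ lies in a cube of side $M\ge1$, Hadamard's inequality gives $1\le W(S)\le(\sqrt d M)^d$.

**Lemma 4.1.** *Let $z_1,\dots,z_s\in\mathbb Z^d$ with $s\ge2$. There are $1\le j<s$ and a chain $1=i_0<i_1<\dots<i_m\le s$, with $m<10d$ and links $x_a=z_{i_{a-1}}-z_{i_a}$, such that:*

*(a) $j=1$ or $W(z_1,\dots,z_j)\le2^{-d}W(z_1,\dots,z_s)$;*

*(b) for each $i>j$, we have $z_i=z_1-\sum_a\gamma_ax_a$ for some $\gamma_a\in[0,2]$.*

*Proof.* Write $W=W(z_1,\dots,z_s)$. Let $j^*$ be the first position with $W(z_1,\dots,z_{j^*})>2^{-d}W$, and put $j=\max\{1,j^*-1\}$. This gives (a).

Start the chain with positions $1$ and $j^*$ and the vertices of a simplex attaining $W(z_1,\dots,z_{j^*})$. It has at most $d+2$ links. Let $Z=\sum_a[0,1]x_a$, summed over the current links. The differences of consecutive simplex vertices are sums of disjoint blocks of links. Hence $Z$ contains the parallelepiped they span, and it has more than $2^{-d}W$ integer points.

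Scan $i=j^*+1,\dots,s$. Let $z=z_1-\sum_ax_a$ be the last point of the current chain, and let $x=z-z_i$.

- If $x\in Z-Z$, then $x=\sum\alpha_ax_a$ with $|\alpha_a|\le1$. Thus (b) holds for $i$, with $\gamma_a=1+\alpha_a$ on the current links and $0$ on later ones.
- Otherwise, append $i$ to the chain. The sets $Z$ and $Z+x$ are disjoint, so the number of integer points at least doubles.

Members of the chain satisfy (b) with coefficients $0$ and $1$.

It remains to bound $m$. Any independent list of differences $z_a-z_b$ has index at most $2^dW$. To see this, extend it by further differences to a basis of the span of all differences. This does not decrease the index. In that span, the index is the absolute determinant with respect to a lattice basis. Write each vector as $(z_a-z_1)-(z_b-z_1)$ and expand. We obtain at most $2^d$ determinants, each of absolute value at most $W$.

For $m\ge d$, Stanley's formula now gives
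$$2^{m-d-2}\,2^{-d}W<2^dW\sum_{r\le d}\binom mr\le2^dW\left(\frac{em}{d}\right)^d.$$
With $t=m/d$, this implies $2^t<16et$, and hence $t<10$. □

We apply the lemma to integer *labels* $z(p)$, which depend on a tolerance $\epsilon\in[0,1]$. For $\epsilon=0$, take $z(p)=p$. For $\epsilon>0$, choose a maximum-volume simplex $q_0,\dots,q_r\in X$ in the affine hull of $X$, as for barycentric spanners [2]. By maximality, every $p\in X$ has the form
$$p=q_0+\sum_i\alpha_i(p)(q_i-q_0),\qquad|\alpha_i(p)|\le1.$$
Put $M=\lceil(20d/\epsilon)^4\rceil$ and $z(p)=(\lfloor M\alpha_i(p)\rfloor)_i$, padded with zeros.

**Interaction.** The user compares consecutive tuples of the chain. If all answers agree with the predicted order, we discard the tuples after position $j$.

**Algorithm 1: *Best*$(X,\epsilon)$**

1. Compute the labels, and set $S\leftarrow X$.
2. While $|S|>1$:
   - Sort $S$ as $p_1,\dots,p_s$ by decreasing $\bar u\cdot p$, and apply Lemma 4.1 to the labels.
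   - Ask the $m$ pairs $p_{i_{a-1}},p_{i_a}$.
   - If the earlier tuple always wins, the iteration *succeeds*, and $S\leftarrow\{p_1,\dots,p_j\}$.
3. Return the tuple in $S$.

**Summary and Analysis.** Define the *spread* of $X$ as $\operatorname{spr}(X)=\max\{v\cdot(p-q):v\in\mathcal R,\ p,q\in X\}$. It never increases during the interaction.

**Theorem 4.2.** *Algorithm Best returns $t\in X$ such that $v\cdot p\le v\cdot t+\epsilon\Delta$ for all $p\in X$ and all $v$ in the resulting range, where $\Delta$ is the spread of $X$ at the call. Each unsuccessful iteration is a cut of fewer than $10d$ rounds. The successful iterations use $O(d\log(d/\epsilon))$ rounds in total if $\epsilon>0$, and $O(dB)$ rounds if $\epsilon=0$.*

*Proof.* An unsuccessful iteration is a cut by Lemma 3.4(a). Every successful iteration except the last divides $W(z(S))$ by at least $2^d$. So there are at most $B+1$ successes if $\epsilon=0$, and at most $\log_2(4\sqrt dM)$ otherwise. This gives the round bounds.

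If $\epsilon=0$, Lemma 4.1(b) shows that $v\cdot p\le v\cdot p_1$ for every discarded tuple $p$.

Let $\epsilon>0$, and fix $v$ in the resulting range. Define the linear function $\phi(z)=M^{-1}\sum_i z[i]\,v\cdot(q_i-q_0)$. For every $p\in X$,
$$|v\cdot p-v\cdot q_0-\phi(z(p))|\le\xi:=d\Delta/M.$$
In a successful iteration, every link therefore has $\phi(x_a)\ge-2\xi$. By Lemma 4.1(b), each discarded tuple satisfies
$$v\cdot p\le v\cdot p_1+(4m+2)\xi\le v\cdot p_1+40d\xi.$$
Since $p_1$ is kept, a success lowers $\max_{p\in S}v\cdot p$ by at most $40d\xi$. There are at most $\log_2(4\sqrt dM)\le\sqrt M$ successes, so the total loss is at most $40d^2\Delta/\sqrt M\le\epsilon\Delta$. □

Negating all tuples and reversing all answers gives an algorithm *Worst* with the symmetric guarantee. Extracting $k$ tuples by repeated exact calls costs $O(kdB+d^3B)$ rounds. The next section removes the factor $k$.

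## 5 GENERAL CASE OF IDT

By Lemma 3.2, it suffices to find $2g+1$ top-$h$ subsets. Our recursive window interactive algorithm *RWIA* finds them one after another, keeping a single utility range throughout.

### 5.1 Algorithm RWIA

A *split* of $A$ is a partition $(A^+,A^-)$. It is *$\eta$-accurate* if
$$v\cdot p\le v\cdot q+\eta\qquad\text{for all }p\in A^-,\ q\in A^+,\ v\in\mathcal R.$$
Further answers preserve this property. We maintain an $\eta$-accurate split with $|A^+|=h$ and drive down the product $\eta\mu$. Because $\mu$ is bounded below, $\eta$ must eventually become small.

Three challenges arise. We must check a proposed split, keep most checks cheap, and pay for the work that a failed check invalidates.

**Challenge 1.** Procedure *Test*$(X,Y,\epsilon)$ asks the user to compare $p=\textit{Best}(X,\epsilon)$ with $q=\textit{Worst}(Y,\epsilon)$. It *passes* if $q$ wins or the vectors are equal. It also passes, without any question, if $X$ or $Y$ is empty. If $X,Y\subseteq A$ and $\operatorname{spr}(A)\le\Delta$, a pass proves
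$$v\cdot p'\le v\cdot q'+2\epsilon\Delta\qquad\text{for all }p'\in X,\ q'\in Y,\ v\in\mathcal R.\tag{1}$$
A failure exhibits a tuple of $X$ that is preferred to a tuple of $Y$.

**Challenge 2.** The cost of a test is logarithmic in the ratio of spread to accuracy. We therefore restrict most tests to a window of small spread.

Procedure *Balance* repeatedly asks any pair that meets the condition on $\ell$ in Lemma 3.4(b), until none remains. Each of its questions is a cut. Afterwards,
$$|v\cdot(p-q)|\le(d^2+1)\,|\bar u\cdot(p-q)|\qquad\text{for all }p,q\in\mathcal D,\ v\in\mathcal R.\tag{2}$$

Take an $\eta$-accurate split with both sides non-empty, and a parameter $x\ge1$. Run *Balance*, and use the resulting centroid to define
$$a^+=\min_{q\in A^+}\bar u\cdot q,\qquad a^-=\max_{p\in A^-}\bar u\cdot p,\qquad\rho=4d\,2^x\eta,$$
$$O^-=\{p\in A^-:\bar u\cdot p<a^+-\rho\},\qquad O^+=\{q\in A^+:\bar u\cdot q>a^-+\rho\}.\tag{3}$$
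The tuples of $O^\pm$ are set aside. The *window* consists of $I^\pm=A^\pm\setminus O^\pm$.

**Lemma 5.1.** *The window is empty or has spread at most $18d^3\,2^x\eta$.*

*Proof.* Since $\bar u\in\mathcal R$, we have $a^-\le a^++\eta$. Thus the utilities of the window under $\bar u$ lie in $[a^+-\rho,\ a^++\eta+\rho]$. This interval has length at most $9d\,2^x\eta$. Apply (2) and $d^2+1\le2d^2$. □

**Challenge 3.** Suppose that further interaction gives a new split $(J^+,J^-)$ of the window. We propose $C^\pm=O^\pm\cup J^\pm$ as the new split of $A$. The tuples set aside may be on the wrong side of it. The next lemma shows that discovering this costs the utility range a factor $2^x$ in volume.

**Lemma 5.2.** *Suppose that $(J^+,J^-)$ is $\eta$-accurate and $|J^+|=|I^+|$. If Test$(O^-,C^+,\epsilon)$ or Test$(C^-,O^+,\epsilon)$ fails, then $\mu$ is at most $2^{-x}$ times its value when the window was formed.*

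*Proof.* By symmetry, assume that the first test fails. Then some $p\in O^-$ and $q\in C^+$ satisfy $v\cdot q\le v\cdot p$ throughout the current range. We claim that some $q'\in A^+$ satisfies
$$v\cdot q'\le v\cdot p+\eta\qquad\text{for all }v\in\mathcal R.$$
If $q\in A^+$, take $q'=q$. Otherwise, $q\in I^-\cap J^+$. Since $|J^+|=|I^+|$, some tuple $q'\in I^+\cap J^-$ has moved in the opposite direction. The accuracy of $(J^+,J^-)$ gives $v\cdot q'\le v\cdot q+\eta$, which proves the claim.

The original split is still $\eta$-accurate, so $v\cdot p\le v\cdot q'+\eta$ as well. Hence $|v\cdot(q'-p)|\le\eta$ on the current range. For the centroid used in (3), however, $\bar u\cdot(q'-p)>\rho$. By Lemma 3.4(c), the volume ratio is at most
$$\frac{2(d-1)}{4d\,2^x-1}\le2^{-x}.\qquad\square$$

**Summary and Analysis.** Algorithm 2 combines these steps. Its parameter $x$ is a power of two.

**Algorithm 2: *Refine*$(A^+,A^-,\eta,x)$**

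1. If either side is empty, return $(A^+,A^-,2^{-x}\eta)$.
2. Set $\epsilon\leftarrow1/(36d^3\,16^x)$.
3. If $x=1$, let $C^+$ be the $|A^+|$ best tuples of $A$ under $\bar u$, and let $C^-=A\setminus C^+$. Return $(C^+,C^-,\eta/2)$ if *Test*$(C^-,C^+,\epsilon)$ passes. Otherwise return $(A^+,A^-,\eta)$.
4. Run *Balance*, and form $O^\pm$ and $I^\pm$ by (3).
5. $(J^+,J^-,\eta_1)\leftarrow\textit{Refine}(I^+,I^-,\eta,x/2)$.
6. $(J^+,J^-,\eta_2)\leftarrow\textit{Refine}(J^+,J^-,\eta_1,x/2)$.
7. Set $C^\pm\leftarrow O^\pm\cup J^\pm$.
8. Return $(C^+,C^-,\eta_2)$ if *Test*$(O^-,C^+,\epsilon)$ and *Test*$(C^-,O^+,\epsilon)$ both pass. Otherwise return $(A^+,A^-,\eta)$.

**Lemma 5.3.** *Suppose that the input split is $\eta$-accurate and that $A$ is empty or $\operatorname{spr}(A)\le18d^3\,8^x\eta$. Then Refine returns a number $\eta'$ and an $\eta'$-accurate split of $A$ with the same side sizes. If $\mu$ and $\mu'$ are the volumes before and after the call, then*
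$$2^{-x}\eta\le\eta'\le\eta,\qquad\eta'\mu'\le(2/3)^x\,\eta\mu.$$

*Proof.* We use induction on $x$. Line 1 is immediate. By the choice of $\epsilon$, a passing test proves (1) with additive error at most $2^{-x}\eta$.

Let $x=1$. If the test passes, the new split is $\eta/2$-accurate. If it fails, the user has contradicted the centroid that defined $C^\pm$. Lemma 3.4(a) then gives $\mu'\le(1-1/e)\mu<2\mu/3$.

Let $x\ge2$. The split $(I^+,I^-)$ is $\eta$-accurate, so by Lemma 5.1 the first recursive call meets the hypotheses. It returns $\eta_1\ge2^{-x/2}\eta$. Hence $2^x\eta\le8^{x/2}\eta_1$, and the second call meets the hypotheses too. Together, the two calls give $2^{-x}\eta\le\eta_2\le\eta$, and they multiply the product of accuracy and volume by at most $(2/3)^x$.

Suppose that both tests pass. Take $p\in C^-$ and $q\in C^+$. If both lie in the window, then $v\cdot(p-q)\le\eta_2$ by induction. Otherwise, one of the tests gives $v\cdot(p-q)\le2^{-x}\eta\le\eta_2$. So the returned split is $\eta_2$-accurate, and the product has decreased as required.

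Suppose that a test fails. The input split is returned and is still $\eta$-accurate. Lemma 5.2 gives $\mu'\le2^{-x}\mu$. □

**Algorithm 3: *RWIA***

Let $L$ be the least power of two with $2^L\ge NH$. Compute each top-$h$ subset required by Lemma 3.2 as follows, and output the set described there.

1. Take any split with $|A^+|=h$, and set $\eta\leftarrow N$.
2. While $\eta\ge1/H$, set $(A^+,A^-,\eta)\leftarrow\textit{Refine}(A^+,A^-,\eta,L)$.
3. Use $A^+$ as the top-$h$ subset.

**Theorem 5.4.** *For tuples in $\{0,\dots,N\}^d$, $g$ disjoint groups, any $k$, and any user who answers correctly, RWIA returns a diverse top-$k$ set within*
$$O\big((g+d)\,d^2B\log(dB)\big)$$
*rounds, where $B=\log_2(dN)$.*

*Proof.* All utilities lie in $[0,N]$, so the initial split is $N$-accurate. At each call in step 2, we have $\operatorname{spr}(A)\le N\le2^L\eta$, so Lemma 5.3 applies. At the end, $u^*\cdot(p-q)<1/H$ for all $p\in A^-$ and $q\in A^+$. By Lemma 3.3, no such $p$ is better than $q$. Correctness follows from Lemma 3.2.

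Next we count the calls in step 2. Note that $dB\le L\le4dB$. Suppose that the computation of one subset makes $t$ calls and multiplies $\mu$ by $2^{-b}$. Every call starts with $\eta\ge1/H$, so it ends with $\eta\ge2^{-L}/H\ge4^{-L}N$. Lemma 5.3 gives
$$4^{-L}2^{-b}\le(2/3)^{tL},\qquad\text{and hence}\qquad t\le4+2b/L.$$
By Lemma 3.3, the values of $b$ over all $2g+1$ subsets sum to at most $d\log_2H\le dL$. So step 2 makes at most $8g+4+2d$ calls in total.

Finally we count rounds. The questions of *Balance* and the unsuccessful iterations of *Best* and *Worst* are disjoint cuts. By Corollary 3.5, they use at most $50d^3B$ rounds in the entire interaction.

Apart from these rounds and its recursive calls, an invocation of *Refine* with parameter $x$ uses $O(d(x+\log d))$ rounds, by Theorem 4.2. A call with parameter $L$ contains at most $L/x$ such invocations. Its remaining cost is therefore
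$$\sum_{x=1,2,4,\dots,L}\frac Lx\,O\big(d(x+\log d)\big)=O(dL\log L).$$
Multiplying by $O(g+d)$ proves the bound. □

Theorems 3.1 and 5.4 give the following.

**Corollary 5.5.** *Let $d\ge3$ and $N\ge\max\{d,(6g)^6\}$. In the worst case over datasets, $k$ and users, RWIA is within a factor $O(d\log(dB))$ of the optimal number of rounds, even against randomized algorithms. For fixed $d$, the factor is $O(\log\log N)$ for each $k\ge g$ separately.*

### 5.2 Algorithm for a Random User

We now return to the hypotheses of [1] and allow real-valued attributes. The hyper-planes $v\cdot(p-q)=0$ divide $\mathcal U$ into at most $\Pi\le n^{2d}$ *partitions*, one for each ranking. Run *Balance* once, which is a form of generalized binary search [7]. Then ask pairs whose hyper-plane meets the interior of $\mathcal R$, until one partition remains.

**Theorem 5.6.** *Suppose that $u$ is uniform on $\mathcal U$ and that every partition has relative volume at most $c/\Pi$. This algorithm learns the ranking, and hence solves IDT, within $10d\log_2n+c(d^2+2)^{d-1}$ rounds in expectation.*

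*Proof.* If the user's partition has relative volume $\pi$, then *Balance* asks at most $5\log_2(1/\pi)$ questions. The entropy bound makes the expectation at most $5\log_2\Pi\le10d\log_2n$.

When *Balance* stops, (2) shows that no hyper-plane meets the interior of $\bar u+(\mathcal R-\bar u)/(d^2+2)$. This copy of $\mathcal R$ lies in the closure of one partition. Therefore $\mu\le(d^2+2)^{d-1}c/\Pi$.

Every later question removes a partition. The possible ranges at the end of *Balance* tile $\mathcal U$, and each occurs with probability equal to its relative volume. So the expected number of later questions is at most
$$\sum_{\mathcal R}\mu(\mathcal R)\cdot\#\{\text{partitions in }\mathcal R\}\le c(d^2+2)^{d-1}.\qquad\square$$

On integer data, alternating between this algorithm and *RWIA* gives both guarantees at the cost of a factor of two.

## 6 CONCLUSION

For bounded-precision data, disjoint groups and correct answers, problem IDT can be solved exactly for every user with a number of questions independent of $n$ and $k$. For fixed $d\ge3$ and $N\ge(6g)^6$, its worst-case complexity lies between $\Omega(g\log N)$ and $O(g\log N\log\log N)$. We have not closed this gap, nor the further factor of $d\log d$ in growing dimension. Our results concern the number of questions, and we report no experiments. An efficient implementation and tolerance of incorrect answers remain open.

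## Appendix A PROOF

Utility vectors below are written without normalization, which does not affect rankings.

**Proof of Theorem 3.1(a).** We adapt the three-dimensional construction of [12], which uses points of rapidly growing length.

Put $m=\lfloor d/3\rfloor$, $s=\lfloor(\log_2N)/10\rfloor\ge1$ and $Q=2\cdot8^s(gs+1)^2$. Divide the first $3m$ coordinates into $m$ blocks of three, and set the remaining coordinates to zero. For $1\le\gamma\le g$, group $\gamma$ contains a *leader* $o_\gamma=2Q\gamma\,e_3$. For each $1\le j\le m$ and $1\le i\le s$, it also contains a *challenger*
$$p_{\gamma,j,i}=o_\gamma-8^i(1,-y,y^2)_j,\qquad y=(\gamma-1)s+i+1,$$
where the subscript places the triple in block $j$. The tuples fit in a cube of side $3Qg\le6g^3\,32^s<N$. Translate them into $\{0,\dots,N-1\}^d$, which changes no ranking. Require exactly one tuple from each group. If $k>g$, add $k-g$ copies of $(N,\dots,N)$ to group 1 and raise both of its bounds by $k-g$.

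For $t\in\{1,\dots,gs+1\}^m$, let $u_t$ have weights $(2Q)^{1-j}(2t_j^2-1,\,4t_j,\,2)$ in block $j$. With $\psi(a)=2a^2-1$, the deficit of a challenger is
$$u_t\cdot(o_\gamma-p_{\gamma,j,i})=(2Q)^{1-j}\,8^i\,\psi(|y-t_j|).$$
Call the challenger *active* if $y=t_j$. An active challenger beats its leader. All other tuples follow one order that does not depend on $t$:

- The added copies come first. Consecutive leaders differ in utility by $4Q$, and deficits have absolute value at most $Q$, so the remaining tuples are ordered by group.
- Within a group, deficits are positive. Those in block $j+1$ are smaller than those in block $j$.
- Within a block, deficits increase with $i$, because $\psi$ is increasing and $\psi(a+1)\le7\psi(a)$ for $a\ge1$.

The base user $t=(1,\dots,1)$ has no active challenger, and her unique answer $\mathcal S_0$ contains all leaders. For a challenger $p$, changing $t_j$ to its value $y$ makes $p$ the only active one. For this second user, $\mathcal S_0$ is wrong. Yet the two users agree on every question that does not involve $p$.

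Hence, for the base user, the probability of returning $\mathcal S_0$ without showing $p$ is at most $1/3$. Since $\mathcal S_0$ is returned with probability at least $2/3$, every challenger is shown with probability at least $1/3$. A round shows two tuples, so the expected number of rounds is at least $gms/6=\Omega(gd\log N)$. □

**Proof of Theorem 3.1(b).** For $d=3$, use part (a). Otherwise we use a standard way of counting threshold functions (cf. [13]).

Put $m=\lfloor d/2\rfloor$ and $Q=(N+1)^m$. For $0\le a<Q$ and $1\le j\le m$, create a tuple whose first $m$ coordinates are the digits of $a$ in base $N+1$, followed by the $j$-th unit vector. Use any $g$ groups with vacuous bounds.

For each $w\in\{1,\dots,Q\}^m$, there is a user who gives this tuple utility $a+w_j$. For each $j$, exactly $w_j$ tuples have utility at least $Q$. Thus, for $k=\sum_jw_j$, the top-$k$ set is unique and determines $w$. Some $k\le mQ$ is shared by at least $Q^{m-1}/m$ of these users, all with different answers.

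Suppose that an algorithm uses at most $q$ expected rounds for each of them. Stopped after $\lfloor3q\rfloor$ rounds, it is still correct with probability at least $1/3$, by Markov's inequality. Some fixing of its random choices is therefore correct for a third of these users. Each round has at most three outcomes, so $3^{3q}\ge Q^{m-1}/(3m)$. This gives $q=\Omega(d^2\log N)$. □
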